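# Residual model risk of robust insurance contracts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust insurance contract is designed against a list of $m$ candidate models, but is executed under a true model that is usually not on the list. We ask how much model risk is left, measured by the expected amount by which the certified risk and the agreed premium fall short. The candidates and the true model are assumed to be independent draws from one arbitrary law. For comonotone contracts the residual is at most of order $\sqrt{\log m}/m$, for all distortion risk measures and premiums, under bounded losses or a uniform tail condition. For *Conditional Value-at-Risk* (CVaR) with a positively loaded expected value premium at which insurance can be worth buying, this order is sharp in the worst case over that law. No rule improves it without overstating the robust value, so neither does selecting a Pareto optimal solution. In the same setting, with bounded losses on $n$ points, the exact order is $\sqrt{\log\min(m,n)}/m$ for comonotone contracts and $\min(1,n/m)$ when moral hazard is permitted. Without a grid, the latter residual need not vanish.

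*Keywords:* Uncertainty modelling; Robust/Pareto optimal insurance; Risk measure; Scenario optimisation; Minimax rate

## 1. Introduction

The theory of optimal insurance started with Borch (1960) and Arrow (1963), for whom the loss distribution was given. Contracts that guard against a set of distributions were studied much later, for example by Balbás, Balbás, Balbás, and Heras (2015) and Birghila, Boonen, and Ghossoub (2023). Asimit, Bignozzi, Cheung, Hu, and Kim (2017) take this set to be a finite list. They solve the worst-case *Value-at-Risk* (VaR) problem in closed form, reduce the CVaR problem to *Linear Programming* (LP) with and without comonotonicity, and show how to choose a solution that is Pareto optimal across the models. Finite lists are also used by Asimit, Hu, and Xie (2019) and Bernard, Blier-Wong, and Lauzier (2026).

Asimit et al. (2017) allow the true model to lie outside the list and point out that some model risk therefore survives. Their study of the size of the list is numerical. This leaves a natural question: *how much model risk survives a list of $m$ models, and which contracts keep it small?* The difficulty is that the contract is optimised against the list, so it may exploit whatever the listed models happen to miss.

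Some link between the list and the truth is needed. We assume that the candidates and the true model are independent draws from a common law, as happens when the candidates are sampled from a correctly specified posterior. The robust problem is then a *scenario programme*, and for a convex programme with $d$ variables the expected probability of a violation is at most $d/(m+1)$ (Calafiore & Campi, 2005; see also Campi & Garatti, 2008). This is empty for the CVaR problem once the loss has more values than there are models. Refinements such as Garatti and Campi (2022) and Calafiore (2026) replace $d$ by a complexity that is observed after solving.

The closest work tolerates violations up to a margin. Luedtke and Ahmed (2008) do so through coverings. Lauer (2023) obtains dimension-free bounds of order $m^{-1/2}$ at a fixed margin and notes that localisation gives faster rates. In our problem, integrating the covering bound over all margins gives $(\log m)/m$. This turns out not to be the true order.

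The table gives the exact worst-case orders of the expected residual. It assumes bounded losses, a positive budget for cover, and an expected value premium with loading $\theta>0$ such that $(1+\theta)(1-\alpha)<1$, where $\alpha$ is the confidence level.

| Robust problem | Losses on $n$ points | No grid |
|---|---|---|
| VaR, comonotone layer solution | $1/m$ | $1/m$ |
| CVaR, comonotone | $\sqrt{\log\min(m,n)}/m$ | $\sqrt{\log m}/m$ |
| CVaR, moral hazard permitted | $\min(1,n/m)$ | $1$ |

The first row follows from the classical scenario argument. The other two are our main contribution and, to our knowledge, are new. Their upper bounds hold simultaneously for all feasible contracts and for general risk measures. Their lower bounds hold for every rule that turns a list into a contract, provided that the rule is charged for overstating the robust value. Comonotonicity is normally justified by incentives, and these results give it a second role: it lets a guarantee pass from the listed models to an unlisted one.

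Section 2 defines the residual model risk and Section 3 deals with VaR. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 concludes.

## 2. Background and problem definition

### 2.1. Robust insurance

The loss $X$ takes values in $[0,M]$, or in $[0,\infty)$ if $M=\infty$. A *model* $\mathcal P$ is a distribution for $X$. The seller pays $R(X)$ and the buyer retains $I(X)=X-R(X)$. Let $\mathcal C$ be the set of Borel functions with $0\le R(x)\le x$. Let $\mathcal C^{co}$ consist of those that are non-decreasing and 1-Lipschitz; these comonotone contracts exclude moral hazard.

The buyer uses a risk measure $\rho_{\mathcal P}$ and the seller a premium functional $\mathbb H_{\mathcal P}$. We write $\rho_{\mathcal P}(I)$ for $\rho_{\mathcal P}(I(X))$, and likewise for $\mathbb H$. The fixed cost is $\omega_0$, the budget is $\bar P\ge\omega_0$, and $\lambda=1+\theta\ge1$. For $\mathcal A\in\{\mathcal C,\mathcal C^{co}\}$, the worst-case problem of Asimit et al. (2017) reads

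$$
\begin{cases}
\displaystyle\min_{R\in\mathcal A,\;P,\;z}\ z\\[1mm]
\text{s.t. }\ \rho_{\mathcal P_k}(I)+P\le z,\qquad \omega_0+\lambda\mathbb H_{\mathcal P_k}(R)\le P\le\bar P,\qquad k=1,\dots,m.
\end{cases}\tag{2.1}
$$

We call any triple $q=(R,P,z)$ with $R\in\mathcal C$ a *quote*. It is *feasible* if it satisfies the constraints in (2.1).

**Assumption 2.1.**

(a) The true model $\mathcal P_0$ and the candidates $\mathcal P_1,\dots,\mathcal P_m$ are independent, with a common law $\Pi$ on a set $\mathcal S$ of models.

(b) The functionals $\rho_{\mathcal P}$ and $\mathbb H_{\mathcal P}$ are monotone, positively homogeneous and comonotonic subadditive. They equal $1$ at the constant $1$ and are measurable in $\mathcal P$.

(c) There is a continuous non-decreasing $\psi>0$ with $\int_0^M dx/\psi(x)=1$ such that $\rho_{\mathcal P}(\psi)\le K_1$ and $\lambda\mathbb H_{\mathcal P}(\psi)\le K_2$ for all $\mathcal P\in\mathcal S$. We put $K=K_1+K_2<\infty$.

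Part (b) covers all distortion risk measures, including VaR, CVaR and the mean. If $M<\infty$, part (c) holds with $\psi\equiv M$ and $K=(2+\theta)M$. For unbounded losses one may take $\psi(x)=(1+x)^p/(p-1)$ with $p>1$. For CVaR and the expected value premium, a uniform bound on one moment of order above one is then enough.

Since $x/\psi(x)\le\int_0^x dy/\psi(y)\le1$, every contract satisfies

$$
0\le\rho_{\mathcal P}(I)\le K_1,\qquad 0\le\lambda\mathbb H_{\mathcal P}(R)\le K_2. \tag{2.2}
$$

### 2.2. Residual model risk

A quote promises the buyer a total risk of at most $z$, and the seller an adequate premium.

**Definition 2.1.** The *shortfall* of $q$ under $\mathcal P$ and its *residual model risk* are

$$
e(q;\mathcal P)=\big(\rho_{\mathcal P}(I)+P-z\big)_++\big(\omega_0+\lambda\mathbb H_{\mathcal P}(R)-P\big)_+,\qquad L(q)=\int e(q;\mathcal P)\,\Pi(d\mathcal P).
$$

The symbols $\Pr$ and $\mathbb E$ refer to the random models. Quotes chosen from the list are understood to be chosen measurably.

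One might hope to bound $L$ by showing that $\mathcal P_0$ is close to the convex hull of the list, the uncertainty set of Zhu and Fukushima (2009). This can require exponentially many models.

**Example 2.1.** Let $d=\lceil8\log(2m)\rceil$. Draw a model by placing mass $1/d$ at each point $(2i-2+b_i)/(2d)$, $1\le i\le d$, where the $b_i$ are independent fair bits. By Hoeffding's inequality, with probability at least $1-me^{-d/8}\ge1/2$, every candidate differs from $\mathcal P_0$ in more than $d/4$ bits. The distance to the support of $\mathcal P_0$ is a 1-Lipschitz function. On this event its mean is zero under $\mathcal P_0$ and at least $1/(8d)$ under every candidate. The Wasserstein distance from $\mathcal P_0$ to the convex hull is therefore at least of order $1/\log m$.

## 3. VaR robust optimisation

Let $\rho=\mathrm{VaR}_\alpha$, and let $\mathbb H$ be a distortion premium with distortion function $g$. Put $a^*=\max_k\mathrm{VaR}_\alpha(X;\mathcal P_k)$. By Theorem 3.1 of Asimit et al. (2017), Problem (2.1) over $\mathcal C^{co}$ is solved by the layer $R(x)=(x-a^*+t)_+-(x-a^*)_+$. Here $(t,P)$ minimises $z=a^*-t+P$ subject to $0\le t\le a^*$, $P\le\bar P$ and

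$$
\omega_0+\lambda\int_{a^*-t}^{a^*}g\big(\mathcal P_k(X>x)\big)\,dx\le P,\qquad k=1,\dots,m. \tag{3.1}
$$

Let $\hat q$ be the solution with the smallest $t$. The next result adapts the argument of Calafiore and Campi (2005) and serves as a benchmark.

**Proposition 3.1.** *Under Assumption 2.1,*

$$
\Pr\big(e(\hat q;\mathcal P_0)>0\big)\le\frac3{m+1}\qquad\text{and}\qquad\mathbb EL(\hat q)\le\frac{3K}{m+1}.
$$

*For $M<\infty$, some law $\Pi$ gives $\mathbb EL(\hat q)\ge M/(3(m+1))$.*

**Proof.** Solve the problem for all $m+1$ models, obtaining $(a^*,t^*,P^*)$. Let $G$ be the convex set of points $(t,P)\in[0,a^*]\times(-\infty,\bar P]$ for which $(P-t,t)$ is lexicographically smaller than $(P^*-t^*,t^*)$.

The $m+1$ sets defined by (3.1) are convex and contain $(t^*,P^*)$, and their intersection misses $G$. By Helly's theorem in the plane, the intersection of at most two of them already misses $G$. These models, together with one that attains $a^*$, determine the quote. Deleting any other model leaves the quote unchanged, so the deleted model has no shortfall. Exchangeability gives the first bound. The second follows because $e\le K$ for feasible quotes, by (2.2).

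For the last claim, let $\Pi$ select the point mass $\delta_M$ with probability $1/(m+1)$, and $\delta_0$ otherwise. With probability at least $1/3$ the list contains only $\delta_0$, and then $P=z=\omega_0$. The shortfall under $\delta_M$ is $I(M)+\lambda R(M)\ge M$. ∎

## 4. CVaR and general robust optimisation

We now use no information about the shape of the optimal contract. We give each contract a sequence of increasingly accurate descriptions, and show that short descriptions leave little residual risk. Only Assumption 2.1 is needed.

### 4.1. Describing a comonotone contract

Put $u(x)=\int_0^x dy/\psi(y)$. For $R\in\mathcal C^{co}$, define $f_R$ on $[0,1]$ by

$$
f_R(u(x))=\int_0^x\frac{R'(y)}{\psi(y)}\,dy,
$$

extended by continuity if $M=\infty$. Then $f_R(0)=0$ and $0\le f_R'\le1$. Write $\ell_1(R,\mathcal P)=\rho_{\mathcal P}(I)$ and $\ell_2(R,\mathcal P)=\lambda\mathbb H_{\mathcal P}(R)$.

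**Lemma 4.1.** *For $R,\tilde R\in\mathcal C^{co}$, $\mathcal P\in\mathcal S$ and $s=1,2$,*

$$
|\ell_s(R,\mathcal P)-\ell_s(\tilde R,\mathcal P)|\le2K_s\|f_R-f_{\tilde R}\|_\infty .
$$

**Proof.** Let $\Delta=(f_R-f_{\tilde R})\circ u$ and $\eta=\|\Delta\|_\infty$. Integration by parts gives

$$
|R(x)-\tilde R(x)|=\Big|\psi(x)\Delta(x)-\int_0^x\Delta\,d\psi\Big|\le2\eta\psi(x).
$$

Hence $I\le\tilde I+2\eta\psi$, where $\tilde I(X)$ and $\psi(X)$ are comonotone. Assumption 2.1 yields $\rho_{\mathcal P}(I)\le\rho_{\mathcal P}(\tilde I)+2\eta K_1$. The reverse inequality and the case $s=2$ are proved in the same way. ∎

Let $\mathcal H$ be the Hilbert space of absolutely continuous functions on $[0,1]$ with $h(0)=0$ and $\|h\|_{\mathcal H}^2=\int_0^1(h')^2<\infty$. Note that $\|h\|_\infty\le\|h\|_{\mathcal H}$ and $\|f_R\|_{\mathcal H}\le1$. The order of the next estimate is due to Birman and Solomjak (1967), and its proof follows Kuelbs and Li (1993).

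**Lemma 4.2.** *For each integer $k\ge1$ there is a set $\mathcal N_k\subset\mathcal H$ with at most $e^{\pi k}$ elements such that every $h$ with $\|h\|_{\mathcal H}\le k$ lies within uniform distance $1$ of $\mathcal N_k$.*

**Proof.** Let $W$ be a Brownian motion on $[0,1]$. Stopping the martingale $e^{\pi^2t/(8r^2)}\cos(\pi W_t/(2r))$ when $|W|$ reaches $r$ shows that $\Pr(\|W\|_\infty\le r)\ge e^{-\pi^2/(8r^2)}$. The Cameron–Martin formula and the symmetry of $W$ then give, for $\|h\|_{\mathcal H}\le k$ and $\sigma^2=k/\pi$,

$$
\Pr\big(\|\sigma W-h\|_\infty\le\tfrac12\big)\ge\exp\Big(-\frac{k^2}{2\sigma^2}-\frac{\pi^2\sigma^2}{2}\Big)=e^{-\pi k}.
$$

These events are disjoint for functions at uniform distance greater than $1$. A maximal family of such functions in the ball therefore has the required properties. ∎

Using Lemma 4.2 separately at each accuracy $2^{-i}$ costs a description length of order $2^i$. The next lemma shows that a single function cannot be that expensive at many accuracies. It is a version of the ellipsoid theorem of Talagrand (2014, Section 4.1); see also van Handel (2018). We prove the form that we need.

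A *letter* is a pair $(k,v)$ with $v\in\mathcal N_k$, and its *length* is $5k$. The length $\Lambda$ of a word is the sum of the lengths of its letters. Since $\sum_{k\ge1}e^{(\pi-5)k}<1/5$,

$$
\sum_{\text{non-empty words}}e^{-\Lambda}\le\frac14. \tag{4.1}
$$

**Lemma 4.3.** *One can assign an infinite sequence of letters to each $f$ with $\|f\|_{\mathcal H}\le1$ so that the first $i$ letters determine a function $c_i$ with $\|f-c_i\|_\infty\le2^{-i}$. Their total length $\Lambda_i$ satisfies*

$$
\Lambda_i\le25\cdot2^i\qquad\text{and}\qquad\sum_{i=1}^N2^{-i}\Lambda_i\le10+40\sqrt N\quad\text{for all }N\ge1. \tag{4.2}
$$

**Proof.** For $c\in\mathcal H$ and $\varepsilon>0$, let $p(c,\varepsilon)$ be the element of smallest norm in the closed convex set $\{h\in\mathcal H:\|h-c\|_\infty\le\varepsilon\}$. Every $h$ in this set satisfies

$$
\|h-p(c,\varepsilon)\|_{\mathcal H}^2\le\|h\|_{\mathcal H}^2-\|p(c,\varepsilon)\|_{\mathcal H}^2. \tag{4.3}
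$$

The function $\Phi(\varepsilon)=\|p(f,\varepsilon)\|_{\mathcal H}^2$ is non-increasing, with values in $[0,1]$. Put $\varepsilon_j=2^{-j}$ and $d_j=(\Phi(\varepsilon_j/4)-\Phi(4\varepsilon_j))^{1/2}$. Then $d_j\le1$, and telescoping gives $\sum_{j\ge0}d_j^2\le4$.

Start with $c_0=0$, and suppose that $\|f-c_j\|_\infty\le\varepsilon_j$. Define

$$
p_j=p(c_j,2\varepsilon_j),\qquad h_j=p(f,\varepsilon_j/4).
$$

We have $\|h_j-c_j\|_\infty\le2\varepsilon_j$. Also $\|p_j-f\|_\infty\le4\varepsilon_j$, so $\|p_j\|_{\mathcal H}^2\ge\Phi(4\varepsilon_j)$. Thus (4.3) gives $\|h_j-p_j\|_{\mathcal H}\le d_j$.

Let $k_j=1+\lfloor4d_j/\varepsilon_j\rfloor$, and choose $v_j\in\mathcal N_{k_j}$ within uniform distance $1$ of $4(h_j-p_j)/\varepsilon_j$. The next letter is $(k_j,v_j)$, and we set $c_{j+1}=p_j+\varepsilon_jv_j/4$. This function depends only on $c_j$ and the new letter, and

$$
\|f-c_{j+1}\|_\infty\le\varepsilon_j/4+\varepsilon_j/4=\varepsilon_{j+1}.
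$$

Finally, $\Lambda_i\le5\sum_{j<i}(1+2^{j+2}d_j)\le25\cdot2^i$. Exchanging the sums and applying the Cauchy–Schwarz inequality,

$$
\sum_{i=1}^N2^{-i}\Lambda_i\le5\sum_{j<N}\big(2^{-j}+4d_j\big)\le10+40\sqrt N .\qquad∎
$$

### 4.2. The guarantee

The passage from lengths to probabilities is the Occam's razor argument of Blumer, Ehrenfeucht, Haussler, and Warmuth (1987).

**Lemma 4.4.** *Let Assumption 2.1 hold. For each level $i\ge1$, let a class of contracts be partitioned into countably many cells. Suppose that any $R,\tilde R$ in one cell of level $i$ satisfy*

$$
|\ell_s(R,\mathcal P)-\ell_s(\tilde R,\mathcal P)|\le4K_s2^{-i},\qquad s=1,2,\quad\mathcal P\in\mathcal S. \tag{4.4}
$$

*Suppose also that the cells have lengths $\Lambda(E)$ with $\sum e^{-\Lambda(E)}\le1/2$, summed over all levels. Let $\Lambda_i(R)$ be the length of the level-$i$ cell of $R$.*

*Then there is a random variable $\zeta\ge0$, with $\Pr(\zeta>t)\le e^{-t}$, such that every feasible quote with $R$ in the class satisfies, for all $i,N\ge1$,*

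$$
\Pi\big(e(q;\cdot)>8K2^{-i}\big)\le\frac{2(\Lambda_i(R)+\zeta)}m, \tag{4.5}
$$

$$
L(q)\le8K\Big(2^{-N}+\frac{\zeta+\sum_{i=1}^N2^{-i}\Lambda_i(R)}m\Big). \tag{4.6}
$$

**Proof.** Fix a representative $R_E$ of each cell, independently of the list, and put

$$
U_{E,s}=\Pi\Big\{\mathcal P:\ell_s(R_E,\mathcal P)>\max_{1\le k\le m}\ell_s(R_E,\mathcal P_k)\Big\}.
$$

By independence, $\Pr(U_{E,s}>v)\le(1-v)_+^m\le e^{-mv}$. A union bound shows that $\zeta=\sup_{E,s}(mU_{E,s}-\Lambda(E))_+$ has the stated tail.

For a feasible quote, $e(q;\mathcal P)\le D_1(\mathcal P)+D_2(\mathcal P)$, where

$$
D_s(\mathcal P)=\Big(\ell_s(R,\mathcal P)-\max_{1\le k\le m}\ell_s(R,\mathcal P_k)\Big)_+ .
$$

Let $E$ be the level-$i$ cell of $R$, and put $t_i=8K_s2^{-i}$. Applying (4.4) under $\mathcal P$ and under the candidates gives

$$
\Pi(D_s>t_i)\le U_{E,s}\le\frac{\Lambda_i(R)+\zeta}m .
$$

This proves (4.5). Since $D_s\le t_0$ by (2.2), we also have $\int D_s\,d\Pi\le t_N+\sum_{i=1}^Nt_i\,\Pi(D_s>t_i)$. Summing over $s$ gives (4.6). ∎

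**Theorem 4.1.** *Let Assumption 2.1 hold and $m\ge2$. There is an absolute constant $C$ such that, in each case below, the bounds hold simultaneously for all feasible quotes of the stated kind. In each case $\zeta\ge0$ is a random variable with $\Pr(\zeta>t)\le e^{-t}$.*

*(i) For $R\in\mathcal C^{co}$ and all $\varepsilon>0$,*

$$
L(q)\le CK\,\frac{\sqrt{\log m}+\zeta}m,\qquad\Pi\big(e(q;\cdot)>\varepsilon\big)\le C\,\frac{K/\varepsilon+\zeta}m .
$$

*(ii) If all models are supported on the same $n\ge2$ points of $[0,M]$, with $M<\infty$ and $K=(2+\theta)M$, then for $R\in\mathcal C^{co}$,*

$$
L(q)\le CK\,\frac{\sqrt{\log\min(m,n)}+\zeta}m .
$$

*(iii) In the setting of (ii), for $R\in\mathcal C$, we have $L(q)\le CK(n+\zeta)/m$.*

**Proof.** (i) At level $i$, group the contracts by the first $i$ letters of $f_R$. Two contracts in one cell have $\|f_R-f_{\tilde R}\|_\infty\le2\cdot2^{-i}$, so Lemma 4.1 gives (4.4). The length condition follows from (4.1). Now (4.2) and (4.6), with $N=\lceil\log_2m\rceil$, yield

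$$
L(q)\le8K\,\frac{11+40\sqrt N+\zeta}m .
$$

For $\varepsilon<8K$, apply (4.5) with the smallest $i$ such that $8K2^{-i}\le\varepsilon$. This gives the bound $(800K/\varepsilon+2\zeta)/m$. For larger $\varepsilon$ the event is empty.

(iii) Take $\psi\equiv M$, and let $x_1<\dots<x_n$ be the grid. At level $i$, group the contracts by the integers $\lfloor2^iR(x_j)/M\rfloor$, $1\le j\le n$. Contracts in one cell differ by at most $2^{-i}M$ on the grid. As constants are comonotone with every variable, (4.4) holds.

There are at most $(2^i+1)^n$ cells, and we give each the length $n(i+1)+2i$. Then $\sum e^{-\Lambda}\le\sum_{i\ge1}e^{-2i}<1/4$ and $\sum_i2^{-i}\Lambda_i=3n+4$. Let $N\to\infty$ in (4.6).

(ii) By (i), we may assume that $n<m$. Put $N_0=\lceil\log_2n\rceil$. Use the cells of (i) at levels $i\le N_0$, and those of (iii) at higher levels. For comonotone contracts the integers $\lfloor2^iR(x_j)/M\rfloor$ are non-decreasing in $j$. The number of cells at a level $i>N_0$ is therefore at most

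$$
\binom{2^i+n}{n}\le\big(e(1+2^i/n)\big)^n\le e^{n(i-N_0+3)} .
$$

Give them the length $n(i-N_0+3)+2i$. The total of $e^{-\Lambda}$ remains below $1/2$, and $\sum_{i>N_0}2^{-i}\Lambda_i\le9$. Combine this with (4.2) and let $N\to\infty$ in (4.6). ∎

**Remark 4.1.** Theorem 4.1 also covers worst-case regret when each benchmark $\rho^*(\mathcal P)$ is the optimal value under the model $\mathcal P$ alone and is measurable in $\mathcal P$. One subtracts $\rho^*(\mathcal P)$ from $\rho_{\mathcal P}(I)$ in (2.1), in $e$ and in $\ell_1$. This does not affect (4.4). Since $\rho^*\in[\omega_0,\omega_0+K_1]$, we still have $D_1\le2K_1\le t_0$.

## 5. Pareto optimal and other selection rules

Problem (2.1) may have many solutions. A good choice among them, such as a Pareto robust one (Iancu & Trichakis, 2014; Asimit et al., 2017, Theorem 5.1), might conceivably beat Theorem 4.1. We show that no choice improves its orders.

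Throughout this section $\rho=\mathrm{CVaR}_\alpha$, $\mathbb H$ is the expectation, and

$$
\theta>0,\qquad\kappa:=(1+\theta)(1-\alpha)<1,\qquad0<\tau:=\min(M,\bar P-\omega_0),\qquad M<\infty. \tag{5.1}
$$

If $\kappa\ge1$, then $\mathrm{CVaR}_\alpha(X)\le\mathrm{CVaR}_\alpha(I)+\lambda\mathbb H(R)$ under every model, and buying no cover is always optimal.

A *rule* is any map from lists of $m$ models to quotes $\hat q=(\hat R,\hat P,\hat z)$. A rule can reduce $L$ by inflating $\hat P$ and $\hat z$, so this must be charged for. Define the full-information robust value

$$
V_{\mathcal A}(\Pi)=\inf\big\{z:\ R\in\mathcal A,\ P\le\bar P,\ L(R,P,z)=0\big\}.
$$

Any quote in this set is almost surely feasible for the list. Hence every optimal solution of (2.1) over $\mathcal A$ satisfies

$$
\hat z\le V_{\mathcal A}(\Pi)\quad\text{almost surely}. \tag{5.2}
$$

### 5.1. A family of test problems

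After shifting by $\omega_0$ and changing the monetary unit to $\tau/8$, we may assume that $\omega_0=0$ and $M,\bar P\ge8$. Put

$$
\beta=1-\alpha,\qquad\gamma=\frac{\theta\beta}4,\qquad a=\frac\gamma{\theta+2\gamma},\qquad w=\frac{1-\kappa}2,\qquad\chi(u)=7+wu .
$$

Then $\gamma<1/4$, $\gamma\le\theta$, $a\le\beta/4$ and $(1-2\gamma)+\gamma/a=\lambda$. We write $\langle f,T\rangle=\int f\,dT$, and $T^\chi$ for the image of $T$ under $\chi$.

Take finitely many probability measures $T_j$ on $[0,1]$, probability weights $\nu_j$, and *labels* $y_j\in[0,1]$. Let $\bar T=\sum_j\nu_jT_j$ and

$$
s_j=\tfrac12+w\big(y_j-\langle\mathrm{id},T_j\rangle\big)\in[0,1].
$$

Define the models

$$
\mathcal Z_1=\delta_3,\qquad\mathcal Z_2=(1-a)\delta_1+a\bar T^\chi,\qquad\mathcal B_j=\alpha\delta_0+\beta Q_j,
$$

where

$$
Q_j=(1-2\gamma)\delta_3+\gamma T_j^\chi+\gamma s_j\delta_1+\gamma(1-s_j)\delta_0 .
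$$

Let $\Pi_y$ select $\mathcal Z_1$ and $\mathcal Z_2$ with probability $1/3$ each, and $\mathcal B_j$ with probability $\nu_j/3$. The label $y_j$ enters only the model $\mathcal B_j$.

Since $I\ge0$ and $I(0)=0$, every contract has $\mathrm{CVaR}_\alpha(I;\mathcal B_j)=\langle I,Q_j\rangle$. For a quote, put

$$
b_1=\lambda\langle R,\mathcal Z_1\rangle-P,\qquad b_2=\lambda\langle R,\mathcal Z_2\rangle-P,\qquad e_j=\langle I,Q_j\rangle+P-z .
$$

Let $\mu=(1-2\gamma)/\lambda$, $\bar s=\sum_j\nu_js_j$ and $V_0=\sum_j\nu_j\langle\mathrm{id},Q_j\rangle$. Because $(1-\mu)\lambda=\gamma/a=\theta+2\gamma$, the terms in $R(3)$ and $\langle R,\bar T^\chi\rangle$ cancel in the following sum:

$$
\mu b_1+(1-\mu)b_2+\sum_j\nu_je_j=V_0-z+\big(\theta+\gamma(1-\bar s)\big)R(1). \tag{5.3}
$$

Moreover, by Definition 2.1,

$$
(b_1)_++(b_2)_++\sum_j\nu_j(e_j)_+\le3L(q). \tag{5.4}
$$

The next lemma shows that a good quote must predict the labels.

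**Lemma 5.1.** *Let $f:[0,1]\to[0,1]$ be Borel with $\langle f,T_j\rangle\ge y_j$ for all $j$, and put $D=\sum_j\nu_j(\langle f,T_j\rangle-y_j)$. Let $\mathcal A=\mathcal C$, or let $\mathcal A=\mathcal C^{co}$ with $f$ non-decreasing and 1-Lipschitz. Every quote determines numbers $\hat y_j$, by a formula not involving the labels, such that under $\Pi_y$*

$$
\gamma w\Big(\sum_j\nu_j|\hat y_j-y_j|-D\Big)\le6L(q)+\big(z-V_{\mathcal A}(\Pi_y)\big)_+ . \tag{5.5}
$$

**Proof.** We first show that $V_{\mathcal A}(\Pi_y)\le V_0+\gamma wD$. Define

$$
R^*(0)=R^*(1)=0,\qquad R^*(\chi(u))=\kappa+wf(u),\qquad R^*(3)=r:=a\langle R^*,\bar T^\chi\rangle .
$$

Interpolate linearly across the gaps, and keep $R^*$ constant beyond $\chi(1)$. On the range of $\chi$ we have $\kappa\le R^*\le1$, so $a\kappa\le r\le a\le\min(\kappa,1/4)$. It follows that $R^*\in\mathcal A$. Set

$$
P^*=\lambda r\le\tfrac14,\qquad z^*=P^*+(1-2\gamma)(3-r)+\gamma\big(\tfrac{15}2-\kappa\big).
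$$

The premium constraints hold with equality under $\mathcal Z_1$ and $\mathcal Z_2$. Under $\mathcal B_j$, using $r\ge a\kappa$,

$$
\langle R^*,\mathcal B_j\rangle\le\beta\big((1-2\gamma)r+\gamma\big)\le\frac{\beta r}\kappa\Big(1-2\gamma+\frac\gamma a\Big)=r. \tag{5.6}
$$

For the risk constraints, substitution gives $e_j=-\gamma w(\langle f,T_j\rangle-y_j)\le0$. Since $15/2-\kappa\ge6$, we also have $z^*-P^*\ge3-r$. The retained CVaR is $3-r$ under $\mathcal Z_1$, and at most $1+7a/\beta\le11/4\le3-r$ under $\mathcal Z_2$. Thus $L(R^*,P^*,z^*)=0$, and (5.3) gives $z^*=V_0+\gamma wD$.

Now take any quote. By (5.3) and (5.4),

$$
\theta R(1)+\sum_j\nu_j(-e_j)_+\le3L(q)+z-V_0 .
$$

Adding $\sum_j\nu_j(e_j)_+\le3L(q)$ and using the first step gives

$$
\theta R(1)+\sum_j\nu_j|e_j|\le6L(q)+\big(z-V_{\mathcal A}(\Pi_y)\big)_++\gamma wD. \tag{5.7}
$$

Finally,

$$
e_j+\gamma s_jR(1)=(1-2\gamma)I(3)+\gamma\langle I,T_j^\chi\rangle+\gamma s_j+P-z .
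$$

On the right, the label appears only through $\gamma s_j$. The expression therefore equals $\gamma w(y_j-\hat y_j)$, where $\hat y_j$ depends only on $q$ and $T_j$. Its absolute value is at most $|e_j|+\theta R(1)$, so (5.7) implies (5.5). ∎

### 5.2. Sharpness

We now randomise the labels, as in Assouad (1983). The comonotone case uses a multiscale construction with stopping, an idea familiar from Ajtai, Komlós, and Tusnády (1984). Only the contract is stopped. The labels remain independent, so the listed models reveal nothing about the others.

**Theorem 5.1.** *Assume (5.1). There is $c=c(\alpha,\theta)>0$ with the following property. For all $m\ge2$, $n\ge8$, $\mathcal A\in\{\mathcal C^{co},\mathcal C\}$ and every rule, there is a law $\Pi$ on finitely many models, all supported on one grid of at most $n$ points of $[0,M]$, such that*

$$
\mathbb E\Big[L(\hat q)+\big(\hat z-V_{\mathcal A}(\Pi)\big)_+\Big]\ge c\,\tau\times
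\begin{cases}
\dfrac{\sqrt{\log\min(m,n)}}m,&\mathcal A=\mathcal C^{co},\\[3mm]
\min\Big(1,\dfrac nm\Big),&\mathcal A=\mathcal C .
\end{cases}
$$

**Proof.** In both cases we use at most $m$ *active* indices, each of weight $1/m$. The remaining weight goes to an index with $T_0=\delta_0$ and $y_0=0$, and we will have $f(0)=0$. The active labels are independent, and $y_j$ takes two values at distance $\Delta_j$ with equal probabilities.

An active index is absent from the list with probability $(1-1/(3m))^m\ge2/3$. Conditionally on its absence, $y_j$ is independent of the quote. Averaging over the labels and the list therefore gives

$$
\mathbb E\sum_j\nu_j|\hat y_j-y_j|\ge\frac1{3m}\sum_{j\text{ active}}\Delta_j . \tag{5.8}
$$

It is enough to bound the average of the left side of (5.5) from below, since some choice of labels does at least as badly as the average.

*The case $\mathcal A=\mathcal C$.* Let $N=\min(m,n-4)$. For $1\le j\le N$, take $T_j=\delta_{j/N}$ and let $y_j$ be a fair bit. Put $f(j/N)=y_j$, and $f=0$ elsewhere. The grid has $N+4$ points, $D=0$, and the right side of (5.8) is $N/(3m)$. As $N\ge\min(m,n/2)$, the claim follows.

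*The case $\mathcal A=\mathcal C^{co}$.* Let $N\ge1$ be the largest integer with $2^N\le m$ and $2^{N+1}+4\le n$. Then $4N\ge N+3\ge\log_2\min(m,n)$.

The active indices are the dyadic intervals $J\subset[0,1]$ of lengths $1,\frac12,\dots,2^{1-N}$. If $J$ has endpoints $l,r$ and midpoint $x_J$, set

$$
T_J=\tfrac12\delta_{x_J/2}+\tfrac14\delta_{(1+l)/2}+\tfrac14\delta_{(1+r)/2},\qquad
y_J=\frac{1+2x_J}8-\frac{\sigma\xi_J|J|}{16}.
$$

Here $\sigma=1/(6\sqrt N)$ and the $\xi_J\in\{0,1\}$ are independent fair bits. All atoms of the $T_J$ are multiples of $2^{-N-1}$, so the loss grid has at most $2^{N+1}+4$ points. The right side of (5.8) equals $\sigma N/(48m)$.

To construct $f$, fix the bits. Let $h_J$ be $1$ on the left half of $J$, $-1$ on its right half, and $0$ elsewhere. The functions

$$
S_i=\sigma\sum_{|J|>2^{-i}}\xi_Jh_J,\qquad0\le i\le N,
$$

form a martingale under Lebesgue measure, with $\int S_N^2\le N\sigma^2$. Call an interval $J$ of length $2^{-i}$ *alive* if $|S_0|,\dots,|S_i|\le1/2$ on $J$. By Kolmogorov's maximal inequality, the intervals of any given length that are not alive have total length at most $4N\sigma^2=1/9$.

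Put $c_J=\sigma\xi_J$ if $J$ is alive, and $c_J=0$ otherwise. Let $\varphi(t)=\int_0^t\sum_Jc_Jh_J$. The integrand is the martingale stopped on leaving $[-1/2,1/2]$, so $|\varphi'|\le1/2+\sigma\le1$. Also $\varphi(0)=\varphi(1)=0$ and

$$
\varphi(x_J)-\tfrac12\big(\varphi(l)+\varphi(r)\big)=\tfrac12c_J|J| .
$$

For $t\in[0,1]$, define

$$
f\Big(\frac t2\Big)=\frac{t-\varphi(t)}4,\qquad f\Big(\frac{1+t}2\Big)=\frac{1+t+\varphi(t)}4 .
$$

Then $f$ is non-decreasing and 1-Lipschitz, $f(0)=0$, and

$$
\langle f,T_J\rangle=\frac{1+2x_J}8-\frac{c_J|J|}{16}\ge y_J .
$$

The difference is zero when $J$ is alive, and at most $\sigma|J|/16$ otherwise. Hence $D\le\sigma N/(144m)$ for every choice of bits. The average of the left side of (5.5) is therefore at least

$$
\gamma w\,\frac{\sigma N}m\Big(\frac1{48}-\frac1{144}\Big)=\frac{\gamma w\sqrt N}{432\,m}.
$$

Restoring the monetary unit completes the proof. ∎

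**Corollary 5.1.** *Assume (5.1), $m\ge2$ and $n\ge8$, and let a rule return an optimal solution of (2.1), Pareto optimal or not. Take the supremum of $\mathbb EL(\hat q)$ over all grids of at most $n$ points in $[0,M]$ and all laws $\Pi$ of models on the grid. Up to constants independent of $m$, $n$ and the rule, this supremum is*

$$
\frac{\sqrt{\log\min(m,n)}}m\quad\text{over }\mathcal C^{co},\qquad\qquad\min\Big(1,\frac nm\Big)\quad\text{over }\mathcal C .
$$

*Without the restriction to a grid, the orders are $\sqrt{\log m}/m$ and $1$.*

**Proof.** The upper bounds follow from Theorem 4.1, since $\mathbb E\zeta\le1$ and $L\le K$ for feasible quotes. The lower bounds follow from Theorem 5.1 and (5.2). Take $n=\max(m,8)$ for the last claim. ∎

The law in Theorem 5.1 depends on $m$. When moral hazard is permitted, a single law defeats lists of every length.

**Proposition 5.1.** *Assume (5.1). There is a law $\Pi$ of models on $[0,M]$ such that, for every $m$ and every list drawn from it, each optimal solution of (2.1) over $\mathcal C$ has $L(\hat q)\ge\gamma w\tau/16$.*

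**Proof.** Use the construction of Section 5.1 with an index $u$ that is uniform on $[0,1]$, with $T_u=\delta_u$ and $y_u=u$. Then $s_u=1/2$, $\bar T$ is Lebesgue measure, and (5.3)–(5.4) hold with integrals in place of sums.

Given the list, let $R^\circ(\chi(u))=1$ if $\mathcal B_u$ is listed, and $R^\circ(\chi(u))=\kappa$ otherwise. Put $R^\circ(3)=r=a\kappa$, and $R^\circ=0$ at all remaining points. Set

$$
P^\circ=\lambda r,\qquad z^\circ=P^\circ+(1-2\gamma)(3-r)+\gamma\big(\tfrac{13}2+w\big).
$$

Then $b_1=b_2=0$. The bound (5.6) and the risk constraints under $\mathcal Z_1$ and $\mathcal Z_2$ hold as before. For listed $u$ we have $e_u=\gamma w(u-1)\le0$, so the quote is feasible.

For all other $u$ we have $e_u=\gamma w(1+u)$, and (5.3) gives $V_0-z^\circ=3\gamma w/2$. An optimal quote has $\hat z\le z^\circ$. Applying (5.3) and (5.4) to it yields $3L(\hat q)\ge V_0-\hat z\ge3\gamma w/2$. Multiplying by the unit $\tau/8$ finishes the proof. ∎

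The contract $R^\circ$ shows the mechanism. It adds cover exactly at the losses that the listed models single out, which a comonotone contract cannot do at isolated points.

## 6. Conclusions

We have determined the worst-case order of the model risk left by a robust CVaR contract, for an expected value premium satisfying (5.1) and candidates drawn from the same law as the truth. With comonotone contracts it is $\sqrt{\log m}/m$, even though the true model may be far from every mixture of the candidates. With moral hazard permitted, the number of models needed grows in proportion to the number of loss values. Neither order can be improved by Pareto selection, or by any other rule that is charged for overstating the robust value.

These results have limits. They concern sampled lists, and do not apply directly to a few parametric families fitted to one data set, as in the experiments of Asimit et al. (2017). The lower bounds are worst-case statements, and a particular $\Pi$ may be much easier. Our constants are also too large to calibrate a short list. Within these limits, the results support imposing comonotonicity in the robust LP even when neither party is concerned about incentives.
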